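# Sharp Linear Rates and Lower Bounds for an Inertial Mann Iteration under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cholamjiak, Kesornprom and Pholasa approximated common solutions of an inclusion problem and a fixed-point problem by a Mann iteration whose inertial term acts only inside the operator. We determine how much this term can help for nonexpansive mappings $T$ that have an affine fixed-point set, such as a single point, and satisfy $\|x-Tx\|\ge\mu\,d(x,F(T))$ with $0<\mu<2$. Suppose that the Hilbert space has dimension at least two and that the inertial parameters lie in $[0,\theta]$, where $\theta$ is at most a threshold $\theta_\mu$, about $1.665/\mu$ for small $\mu$. We find the optimal worst-case linear rate exactly. The lower bound holds for all parameter sequences, adaptive or not, and constant parameters attain it. As $\mu\to0$, the original range $\theta<1$ saves at most a factor $2.112\ldots$ in the number of iterations, whereas $\theta=\theta_\mu$ gives the rate $1-(0.3002\ldots)\mu+o(\mu)$ without restarts. In infinite dimension, no deterministic method based on evaluations of $T$ has a rate better than $1-(0.3849\ldots)\mu+o(\mu)$.

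**Keywords:** lower bound; linear convergence; error bound; inertial method; nonexpansive mappings; inclusion problem; Hilbert space

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two and $C\subset H$ is nonempty, closed and convex. Let $A:H\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S:C\to C$ be nonexpansive. The problem is to find

$$\hat x\in F(S)\cap(A+B)^{-1}0, \tag{1}$$

where $F(S)$ is the fixed-point set of $S$. Write $J_\lambda=(I+\lambda B)^{-1}$. Building on Takahashi et al. [2], Cholamjiak et al. [1] proposed the iteration

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{\lambda_n}(y_n-\lambda_nAy_n), \tag{2}$$

together with a viscosity version, and obtained the following result.

**Theorem 1.** [1, Theorem 3] *Suppose that (1) has a solution. Let $\beta_n\in(0,1)$, $\lambda_n\in(0,2\alpha)$ and $0\le\theta_n\le\theta<1$ satisfy*

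(C1) $\liminf_n\beta_n(1-\beta_n)>0$;

(C2) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha$;

(C3) $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$.

*Then, for $x_0,x_1\in C$, the sequence (2) converges weakly to a solution of (1).*

The purpose of the inertial term is speed, and we ask how much speed it can give. For a constant step $\lambda\in(0,2\alpha)$, the mapping $T=SJ_\lambda(I-\lambda A)$ is nonexpansive. Since $J_\lambda(I-\lambda A)$ is averaged, $F(T)$ is the solution set of (1) whenever that set is nonempty. Starting from $x_0=x_1$, the iteration becomes

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Ty_n,\qquad n\ge1. \tag{3}$$

Conversely, every nonexpansive $T:H\to H$ arises in this way, with $C=H$, $A=B=0$ and $S=T$.

For $0<\mu<2$, let $\mathcal N_\mu$ be the class of nonexpansive mappings $T:H\to H$ such that $F(T)$ is a nonempty affine subspace and

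$$\|x-Tx\|\ge\mu\,d(x,F(T)),\qquad x\in H. \tag{4}$$

The mapping itself need not be affine. A method has *rate $\rho$* on $\mathcal N_\mu$ if $d(x_n,F(T))\le M\rho^n d(x_1,F(T))$, with $M$ independent of $n$, $x_1$ and $T\in\mathcal N_\mu$.

The following results are the closest ones that we know. Without inertia, $\beta_n=1/2$ gives the classical rate $\sqrt{1-\mu^2/4}$. Sharp rates of this kind for the relaxed proximal point method were proved by Tao-Yuan [3] and Gu-Yang [4], under Rockafellar's closely related condition [5]. Restarting Halpern's iteration and using Lieder's estimate [6] gives the rate $1-\mu/(2e)+o(\mu)$, where $1/(2e)=0.1839\ldots$. This argument does not need $F(T)$ to be affine. See [7,8] for restarts under error bounds, and [7,9] for lower bounds of the same order.

Unlike the inertial method of Maingé [10], iteration (3) averages with $x_n$ rather than $y_n$. It is a case of the general inertial Mann method [11] and is also called the reflected iteration [12]. For constant parameters, the convergence condition of Cortild-Peypouquet [13] reduces to $(1+\theta)(1-\beta)<1$. Recently, Yang et al. [14] obtained $O(1/N)$ residuals for the general method with large, horizon-dependent inertia, and showed that the fast method of Boţ-Nguyen [15] is an instance with unbounded inertia. Thus the idea that inertia larger than one can accelerate is not new. To our knowledge, the optimal linear rate of (3) was not known for any positive bound on the inertia.

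In this paper, we define an explicit number $\rho(\theta,\mu)$ and a threshold $\theta_\mu$, and prove that $\rho(\theta,\mu)$ is the optimal rate of (3) on $\mathcal N_\mu$ under the restriction $0\le\theta_n\le\theta\le\theta_\mu$. This covers the whole range $\theta<1$ of Theorem 1 when $\mu\le2/\sqrt5$. At the threshold, the rate is

$$1-\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}\mu+o(\mu),$$

which improves on the restart estimate above. For $\theta>\theta_\mu$ we do not find the exact optimum. We show instead that, in infinite dimension and for small $\mu$, no deterministic method can save a further factor of $1.29$.

The idea of combining quadratic inequalities into a Lyapunov function comes from [16,17], and rotations appear as extremal examples in [17]. The bound for arbitrary methods combines the potential theory of polynomial iterations [18,19] with Nemirovsky's resisting oracle [20].

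## 2. Preliminaries

We write $q_+=\max\{q,0\}$ and fix the notation

$$\mu=2\sin\delta,\qquad 0<\delta<\pi/2,\qquad \omega=e^{2i\delta},\qquad \bar\theta=2/\mu-1.$$

Note that $\omega-1=i\mu e^{i\delta}$. Hence the rotation $x\mapsto\omega x$ of $\mathbb C=\mathbb R^2$ belongs to $\mathcal N_\mu$. In higher dimensions we extend it by $-I$ on the orthogonal complement of the plane.

We use the identity

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2,\qquad\lambda\in\mathbb R, \tag{5}$$

and the addition formulas

$$\cos\delta\,\cos(\psi-\chi)=\cos(\chi-\delta)\cos\psi+\sin\chi\,\sin(\psi-\delta), \tag{6}$$

$$\cos\delta\,\sin(\psi-\chi-\delta)=-\sin\chi\,\cos\psi+\cos(\chi+\delta)\sin(\psi-\delta). \tag{7}$$

For $0\le\theta\le\bar\theta$ and $0\le\chi\le2\delta$, define $\kappa(\chi)\in[0,1]$ by

$$\frac{\kappa}{1+\mu\kappa+\kappa^2}=\frac{\theta\sin\chi\,\sin(2\delta-\chi)}{\mu\cos^2\delta}. \tag{8}$$

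The left side increases strictly from $0$ to $1/(2+\mu)$ on $[0,1]$. The right side is largest at $\chi=\delta$, where it equals $\theta\mu/(4-\mu^2)$. So $\kappa(\chi)$ is well defined, and $\kappa(\chi)<1$ if $\theta<\bar\theta$. Put

$$\rho(\theta,\mu)=\frac{\cos\delta}{\displaystyle\max_{0\le\chi\le2\delta}\big[\cos(\chi-\delta)+\kappa(\chi)\sin\chi\big]}. \tag{9}$$

The bracket is at least $1$ at $\chi=\delta$ and equals $\cos\delta$ at the endpoints. Thus the maximum is attained in $(0,2\delta)$, and $\rho(\theta,\mu)\le\rho(0,\mu)=\cos\delta$.

**Lemma 1.** *There is a unique $\theta_\mu\in(0,\bar\theta)$ with $\rho(\theta_\mu,\mu)^2=\theta_\mu/(1+\theta_\mu)$. For $\theta\in[0,\bar\theta]$, we have $\rho(\theta,\mu)^2\ge\theta/(1+\theta)$ if and only if $\theta\le\theta_\mu$.*

**Proof.** The function $\rho(\theta,\mu)^2-\theta/(1+\theta)$ is continuous, strictly decreasing, and positive at $0$. At $\bar\theta$ we have $\kappa(\delta)=1$, so

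$$\rho(\bar\theta,\mu)^2\le\frac{1-\sin\delta}{1+\sin\delta}<1-\sin\delta=\frac{\bar\theta}{1+\bar\theta}.\qquad\square$$

**Lemma 2.** *Let $T\in\mathcal N_\mu$ and let $\hat x$ be the projection of $x_1$ onto $F(T)$. Then the iterates (3) satisfy $\|y_n-Ty_n\|\ge\mu\|y_n-\hat x\|$.*

**Proof.** For fixed $x$, the function $z\mapsto\|x-z\|^2-\|Tx-z\|^2$ is affine and nonnegative on the affine set $F(T)$, so it is constant there. Hence $x-Tx\perp F(T)-F(T)$. By induction, all $x_n$ and $y_n$ have the projection $\hat x$, and (4) applies. $\square$

**Lemma 3.** *Let $a,b>0$, $0<\kappa<1$ and $c=a+b(\kappa+1/\kappa)$. For $u\in\mathbb R$ and $v>0$, put $U=au+bv$ and $V=cv-bu$. If $U>V_+$, then $u>v$ and*

$$U^2-V_+^2\le(a+b\kappa)^2(u^2-v^2).$$

**Proof.** We have

$$U-\kappa V=(a+b\kappa)(u-\kappa v),\qquad V-\kappa U=(a+b/\kappa)(v-\kappa u).$$

Subtracting the squares and dividing by $1-\kappa^2$ gives, for all real $u$ and $v$,

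$$U^2-V^2\le(a+b\kappa)^2(u^2-v^2). \tag{10}$$

If $U>V\ge0$, then $U-\kappa V>|V-\kappa U|$. Hence $u-\kappa v>|v-\kappa u|$ and $u>v$, and (10) is the required inequality.

If $V<0$, then $0<v<v_0:=bu/c<u$. Applying (10) to $(u,v_0)$, we obtain

$$U^2\le(au+bv_0)^2\le(a+b\kappa)^2(u^2-v_0^2)\le(a+b\kappa)^2(u^2-v^2).\qquad\square$$

For nonzero $x,v\in\mathbb C$, we say that $v$ has *inclination $\psi$ at $x$* if $v/x$ is a positive multiple of $ie^{i\psi}$. The next lemma describes one step of (3) for the rotation.

**Lemma 4.** *Let the unit vector $v$ have inclination $\psi\in(-\pi/2,\pi/2)$ at $x$. For $\ell,\theta'\ge0$, put $x'=x+\ell v$ and $y'=x'+\theta'\ell v$. Then $x'\ne0$, and $v$ has an inclination $\tilde\psi\in(-\pi/2,\psi]$ at $x'$, with*

$$|x'|\cos\tilde\psi=|x|\cos\psi,\qquad |x'|\sin\tilde\psi=|x|\sin\psi-\ell. \tag{11}$$

*Moreover, $\omega y'-x'$ is nonzero and has an inclination $\psi'$ at $x'$ as follows.*

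*(i) If $\theta'\ell=0$ or $\tilde\psi\le-\delta$, then $-\pi/2<\psi'\le\delta$.*

*(ii) Otherwise, $\psi'$ is the unique solution in $(\delta,\tilde\psi+2\delta)$ of*

$$\mu|x'|\sin(\psi'-\delta)=\theta'\ell\sin(\tilde\psi+2\delta-\psi'). \tag{12}$$

**Proof.** Since $-iv\bar x=|x|e^{i\psi}$, we have $-iv\overline{x'}=|x|e^{i\psi}-i\ell$. This proves the first assertion. Next,

$$\omega y'-x'=(\omega-1)x'+\theta'\ell\omega v=ie^{i\delta}\frac{x'}{|x'|}\Big[\mu|x'|+\theta'\ell e^{i(\tilde\psi+\delta)}\Big].$$

As $-\pi/2<\tilde\psi+\delta<\pi$, the bracket is nonzero. Call its argument $\psi'-\delta$. In case (i), this argument lies between $\min\{0,\tilde\psi+\delta\}$ and $0$. In case (ii), it lies strictly between $0$ and $\tilde\psi+\delta$. Equation (12) says that the bracket times $e^{-i(\psi'-\delta)}$ is real, which determines $\psi'$ modulo $\pi$. $\square$

## 3. Lower Bound Theorem

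In this section, we show that a single planar problem limits all parameter sequences at once.

**Theorem 2.** *Let $0<\mu<2$, $0\le\theta<\bar\theta$ and $Tx=\omega x$ on $\mathbb C$. Let $\{x_n\}$ be generated by (3) from $x_0=x_1\ne0$, with arbitrary real numbers $\beta_n\le1$ and $\theta_n\in[0,\theta]$. Then*

$$|x_n|\ge\rho(\theta,\mu)^{n-1}|x_1|,\qquad n\ge1. \tag{13}$$

**Proof.** Write $\rho=\rho(\theta,\mu)$. We prove by induction that $x_n\neq0$, that $\omega y_n-x_n$ has an inclination

$$\psi_n\in(-\pi/2,\ \pi/4+\delta/2)$$

at $x_n$, and that the positive numbers

$$\Psi_n=|x_n|^2\cos\delta\,\cos\big(2\max\{\psi_n,\delta\}-\delta\big)$$

satisfy $\Psi_{n+1}\ge\rho^2\Psi_n$. This implies (13), because $\psi_1=\delta$, $\Psi_1=|x_1|^2\cos^2\delta$ and $\Psi_n\le|x_n|^2\cos^2\delta$.

Fix $n$, omit this index, and mark the index $n+1$ by a prime. Lemma 4 applies with $v$ the direction of $\omega y-x$ and $\ell=(1-\beta_n)|\omega y-x|$. Put

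$$p=|x|\cos\psi,\qquad q=|x|\sin(\psi-\delta),$$

and define $p',q'$ in the same way. The induction hypothesis gives $p>q_+$. Since $p^2-q^2=|x|^2\cos\delta\cos(2\psi-\delta)$, we have

$$\Psi\le p^2-q_+^2\quad\text{if }\psi\ge-\delta,\qquad\text{with equality if }\psi\ge\delta. \tag{14}$$

Also, (11) shows that

$$|x'|\cos\tilde\psi=p,\qquad \tilde q:=|x'|\sin(\tilde\psi-\delta)=q-\ell\cos\delta. \tag{15}$$

Set $\chi=\psi'-\tilde\psi$. There are three cases.

**Case 1:** $\psi'\le\delta$. If $\psi\le0$, then (11) gives $|x'|^2\ge|x|^2\ge\Psi$. If $\psi>0$, then $|x'|^2\ge p^2\ge\Psi$. In either case,

$$\Psi'=|x'|^2\cos^2\delta\ge\rho^2\Psi.$$

The required range of $\psi'$ follows from Lemma 4(i).

**Case 2:** $\psi'>\delta$ and $\chi\le0$. Then $\delta<\psi'\le\tilde\psi\le\psi$, so $\psi'$ is in the required range and $0\le\tilde q\le q$. Hence

$$\Psi'\ge|x'|^2\cos\delta\cos(2\tilde\psi-\delta)=p^2-\tilde q^2\ge\Psi.$$

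**Case 3:** $\psi'>\delta$ and $\chi>0$. By Lemma 4(ii), we have $\theta>0$, $\psi>-\delta$, $\chi<2\delta$, $q'>0$ and

$$\ell\ge\frac{\mu q'}{\theta\sin(2\delta-\chi)}.$$

Put $a=\cos(\chi-\delta)$, $b=\sin\chi$ and $\kappa=\kappa(\chi)\in(0,1)$. By (8), the last inequality reads

$$\ell\cos^2\delta\ge b(\kappa+\mu+1/\kappa)q'.$$

Apply (6) and (7) with $\psi'$ in place of $\psi$, and use (15) and $\cos(\chi+\delta)=a-\mu b$. We obtain

$$p\cos\delta=ap'+bq'=:U,\qquad q\cos\delta\ge\big[a+b(\kappa+1/\kappa)\big]q'-bp'=:V.$$

Since $p>q_+$, we have $U>V_+$. Lemma 3 gives $p'>q'>0$. As $\delta<\psi'<3\pi/2$, this forces $\psi'<\pi/4+\delta/2$. Finally, by (14) and Lemma 3,

$$\Psi\cos^2\delta\le U^2-V_+^2\le(a+b\kappa)^2(p'^2-q'^2)=(a+b\kappa)^2\Psi'.$$

By (9), $a+b\kappa\le\cos\delta/\rho$. Hence $\Psi'\ge\rho^2\Psi$, and the induction is complete. $\square$

**Remark 1.** The example is problem (1) with $A=B=0$ and $S$ a rotation, so the steps $\lambda_n$ have no effect on it. It depends neither on $n$ nor on the parameters. Therefore (13) covers every rule that selects parameters in the stated ranges, including the online rule of [1, Remark 3], line searches, resets of the inertia, and random choices.

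## 4. Linear Convergence Theorem

We first show that, for a range of constant parameters, no mapping in $\mathcal N_\mu$ is slower than the rotation.

**Theorem 3.** *Let $0<\mu<2$, $\theta\ge0$ and $\beta\in(0,1)$. Put $t=1-\beta$, $m=t\theta$ and $s=t+m$. Suppose that $s<1$ and that*

$$P(z)=z^2-(\beta+s\omega)z+m\omega \tag{16}$$

*has a root $z_1\ne0$ with $\theta/(1+\theta)\le|z_1|^2<1$. Then there is $M=M(\theta,\beta,\mu)$ such that, for every $T\in\mathcal N_\mu$, iteration (3) with $\theta_n=\theta$ and $\beta_n=\beta$ satisfies*

$$\|x_n-\hat x\|\le M|z_1|^n\|x_1-\hat x\|,\qquad n\ge1,$$

*where $\hat x$ is the projection of $x_1$ onto $F(T)$.*

**Proof.** Put $r=|z_1|^2$. The assumptions give $m\le sr<r$. The other root $z_0$ of $P$ satisfies $Q:=|z_0|^2=m^2/r<r$. Set

$$\xi=|1-z_1|^2,\qquad \zeta=|1-z_0|^2,\qquad \Delta=r\beta-sm,\qquad \Gamma=sr-m\beta>0.$$

From $P(1)=t(1-\omega)$, we get $\xi\zeta=t^2\mu^2$.

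The equation $P(z_1)=0$ can be written in the two forms

$$z_1(z_1-\beta)=\omega(sz_1-m),\qquad (z_1-1)(z_1-m)=(\omega-1)(sz_1-m).$$

For real $a$, we have $|z_1-a|^2=a\xi+(1-a)(r-a)$. Taking squared moduli therefore gives

$$\Delta\xi=t(1-r)(r-m), \tag{17}$$

$$\xi\big[m\xi+(1-m)(r-m)\big]=\mu^2\big[sm\xi+t(sr-m)\big]. \tag{18}$$

In particular, $\Delta>0$. Expansion shows that

$$(1-m)\Delta=(1-s)(r-m^2)-mt(1-r), \tag{19}$$

$$sm(1-r)(r-m)+(sr-m)\Delta=r(1-s)\Gamma.$$

By (17), the two brackets in (18), multiplied by $\Delta$, are thus $(1-s)(r-m)(r-m^2)$ and $(1-s)tr\Gamma$. It follows that

$$\zeta=\frac{t(r-m)(r-m^2)}{r\Gamma}. \tag{20}$$

Translate so that $\hat x=0$, and put

$$d_n=x_n-x_{n-1},\qquad X_n=\|x_n\|^2,\qquad D_n=\|d_n\|^2,\qquad G_n=\|d_n-d_{n-1}\|^2.$$

We have $Ty_n=x_n+d_{n+1}/t$ and $t(Ty_n-y_n)=d_{n+1}-md_n$. Using (5), we obtain

$$\begin{aligned}
a_n&:=t\big(\|y_n\|^2-\|Ty_n\|^2\big)\\
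&=-X_{n+1}+(1+m)X_n-mX_{n-1}-\tfrac{\beta}{t}D_{n+1}+\tfrac{sm}{t}D_n,\\[2pt]
b_n&:=t\big(\|y_n-y_{n-1}\|^2-\|Ty_n-Ty_{n-1}\|^2\big)\\
&=-D_{n+1}+(1+m)D_n-mD_{n-1}-\tfrac{\beta}{t}G_{n+1}+\tfrac{sm}{t}G_n,\\[2pt]
c_n&:=t^2\big(\|y_n-Ty_n\|^2-\mu^2\|y_n\|^2\big)\\
&=(1-m)(D_{n+1}-mD_n)+mG_{n+1}-\mu^2(tsX_n-tmX_{n-1}+smD_n).
\end{aligned}$$

Here $n\ge2$ for $b_n$ and $n\ge1$ otherwise. All three quantities are nonnegative, by nonexpansivity and Lemma 2.

Define

$$\tau=\frac{\mu^2t(sr-m)}{r\xi}=\frac{\zeta(sr-m)}{rt}\ge0$$

and, for $n\ge2$,

$$\begin{aligned}
V_n={}&\frac{\tau}{\Delta}\big(trX_n-tmX_{n-1}+r\beta D_n\big)+\frac m\Delta\big(trD_n-tmD_{n-1}+smG_n\big)\\
&+\frac{\mu^2tm}{r}X_{n-1}-(1-m)D_n.
\end{aligned}$$

We claim that

$$V_{n+1}-rV_n+\frac{tr}{\Delta}(\tau a_n+mb_n)+c_n=0,\qquad n\ge2. \tag{21}$$

The coefficients of $X_{n+1}$, $X_{n-1}$, $D_{n+1}$, $D_{n-1}$ and $G_n$ cancel directly. That of $G_{n+1}$ vanishes by the definition of $\Delta$. By (17), the coefficients of $X_n$ and $D_n$ are

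$$\tau\xi-\frac{\mu^2t(sr-m)}{r}\qquad\text{and}\qquad m\xi+(1-m)(r-m)-r\tau-\mu^2sm.$$

They vanish by the definition of $\tau$ and by (18). This proves (21), and hence $V_{n+1}\le r^{n-1}V_2$.

It remains to bound $V_{n+1}$ from below. Put

$$w_n=x_{n+1}-(z_0+\bar z_0)x_n+Qx_{n-1}=d_{n+1}-Qd_n+\zeta x_n.$$

Then

$$\begin{aligned}
\|w_n\|^2={}&\zeta X_{n+1}+\zeta(\zeta-1-Q)X_n+Q\zeta X_{n-1}\\
&+(1-Q-\zeta)D_{n+1}-Q(1-Q+\zeta)D_n+QG_{n+1}.
\end{aligned}$$

We claim that

$$V_{n+1}=k\|w_n\|^2+k_1a_n+k_2c_n,\qquad n\ge1, \tag{22}$$

where

$$k=\frac{r^2\Gamma}{\Delta(r^2-m^2)}>0,\qquad k_2=\frac{m^2}{r^2-m^2}\ge0,\qquad k_1=\frac{k\zeta m}{r}+k_2\mu^2t\ge0.$$

By (17) and (20),

$$\mu^2t=\frac{\zeta(1-r)(r-m)}{\Delta},\qquad k\zeta=\frac{tr(r-m^2)}{\Delta(r+m)}.$$

We compare coefficients in (22). Those of $X_{n-1}$ agree by the definition of $k_1$. Those of $X_{n+1}$ agree if $k_1=k\zeta-tr\tau/\Delta$, which follows from

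$$r\Gamma-m^2(1-r)=(r+m)(sr-m).$$

Use this second expression for $k_1$ at $D_{n+1}$, and its definition at $D_n$. Agreement at $G_{n+1}$, $D_{n+1}$ and $D_n$ then follows, respectively, from

$$\begin{aligned}
r\Gamma+m\Delta&=s(r^2-m^2),\\
(r-m^2)(\Gamma-r+m)+r(1-m)\Delta&=mt(r^2-m^2),\\
(r-m^2)\big(\Gamma-m(r-m)\big)+m(1-m)\Delta&=t(r^2-m^2).
\end{aligned}$$

The first identity is immediate. The other two follow from (19), because $\Gamma-r+m=mt-r(1-s)$ and $\Gamma-m(r-m)=tr-m(1-s)$.

Finally, the sums of the three $X$-coefficients on the two sides of (22) are

$$\frac{\tau\xi}{1-r}+\frac{\mu^2tm}{r}\qquad\text{and}\qquad \mu^2t^2\Big(\frac{k\zeta}{\xi}-k_2\Big).$$

Both equal $\mu^2t^2/(1-r)$, so the coefficients of $X_n$ also agree. This proves (22).

Since $x_0=x_1$ and $\|x_2\|\le\|x_1\|$, we conclude that

$$k\|w_n\|^2\le V_{n+1}\le r^{n-1}V_2\le M_1r^n\|x_1\|^2,$$

with $M_1=M_1(\theta,\beta,\mu)$. Thus $x_n$ solves a linear recurrence whose characteristic roots $z_0,\bar z_0$ have modulus less than $|z_1|$, and whose forcing term $w_n$ is $O(|z_1|^n\|x_1\|)$. The fundamental solution of this recurrence is bounded by $(j+1)|z_0|^j$, and $\sum_j(j+1)|z_0/z_1|^j<\infty$. The estimate follows. $\square$

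We can now prove the main result.

**Theorem 4.** *Let $0<\mu<2$ and $0\le\theta\le\theta_\mu$. Among all rules for choosing $\beta_n\le1$ and $\theta_n\in[0,\theta]$ in (3), the best rate on $\mathcal N_\mu$ is exactly $\rho(\theta,\mu)$. It is attained with $\theta_n=\theta$ and a constant $\beta_n=\beta\in(0,1)$.*

**Proof.** Since $\theta_\mu<\bar\theta$, Theorem 2 excludes every rate smaller than $\rho=\rho(\theta,\mu)$. By Lemma 1 and Theorem 3, it suffices to find $t>0$ such that $s=(1+\theta)t<1$ and (16) has a root of modulus $\rho$. For $\theta=0$, take $t=1/2$ and the root $(1+\omega)/2$.

Let $\theta>0$. Choose a maximizer $\chi\in(0,2\delta)$ in (9), and put $\kappa=\kappa(\chi)$ and $z=\rho e^{i\chi}$. Define $\psi\in(\delta,\pi/2)$ by $\tan\psi=(\kappa+\sin\delta)/\cos\delta$. Then

$$\sin(\psi-\delta)=\kappa\cos\psi,\qquad \cos^2\psi=\frac{\cos^2\delta}{1+\mu\kappa+\kappa^2}.$$

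By (6), $\rho\cos(\psi-\chi)=\cos\psi$. Hence $z=1+\ell v$, where $v=ie^{i\psi}$ and $\ell=\rho\sin\chi/\cos\psi>0$.

Apply Lemma 4 with $x=1$, $x'=z$ and $\theta'=\theta$, so that $y'=1+(1+\theta)(z-1)$ and $\tilde\psi=\psi-\chi>-\delta$. We have $\psi\in(\delta,\tilde\psi+2\delta)$, and (8) gives

$$\mu\rho\sin(\psi-\delta)=\theta\ell\sin(2\delta-\chi).$$

Thus $\psi'=\psi$. The vector $z(z-1)$ also has inclination $\psi$ at $z$, so

$$t:=\frac{z(z-1)}{\omega y'-z}$$

is a positive real number. With $\beta=1-t$, this equation is precisely $P(z)=0$. It also gives

$$(1-\omega/z)y'=-\frac{1-s}{t}(z-1).$$

Multiplying by $\overline{y'}$ and taking imaginary parts, we get

$$(1-s)\rho^2\sin\chi=t|y'|^2\sin(2\delta-\chi)>0.$$

Therefore $s<1$, and in particular $\beta\in(0,1)$. $\square$

**Remark 2.** If $\theta<1$, these constant parameters satisfy (C1), and linear convergence gives (C3). So in this case the optimal rate is attained within the hypotheses of Theorem 1.

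**Corollary 1.**

*(i) If $\mu\le2/\sqrt5$, then $\theta_\mu\ge1$.*

*(ii) For fixed $\theta\ge0$, as $\mu\to0$,*

$$\rho(\theta,\mu)=1-\tfrac12\sigma(\theta)\mu^2+O(\mu^4),\qquad \sigma(\theta)=\max_{0\le h\le1}h(1-h)(1+2\theta h).$$

*In particular,*

$$\lim_{\mu\to0}\frac{\log\rho(1,\mu)}{\log\rho(0,\mu)}=\frac{20+14\sqrt7}{27}=2.112\ldots.$$

*(iii) Let $c_*=\big((\sqrt5-1)/2\big)^{5/2}=0.3002\ldots$. As $\mu\to0$,*

$$\mu\theta_\mu\to\frac1{2c_*}=1.665\ldots,\qquad \rho(\theta_\mu,\mu)=1-c_*\mu+o(\mu).$$

**Proof.** (i) Take $\theta=1<\bar\theta$. At $\kappa=\mu/2$, the left side of (8) is $2\mu/(4+3\mu^2)\ge\mu/(4-\mu^2)$. So $\kappa(\chi)\le\sin\delta$ for all $\chi$. The bracket in (9) is then at most

$$\cos\delta\cos\chi+2\sin\delta\sin\chi\le\sqrt{1+3\mu^2/4}.$$

Hence $\rho(1,\mu)^2\ge(4-\mu^2)/(4+3\mu^2)\ge1/2$, and Lemma 1 applies.

(ii) Put $\chi=2\delta h$. Uniformly for $h\in[0,1]$,

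$$\kappa(\chi)=\theta\mu h(1-h)+O(\mu^3),\qquad \frac{\cos(\chi-\delta)}{\cos\delta}=1+\tfrac12h(1-h)\mu^2+O(\mu^4).$$

Substitution in (9) gives the expansion. We have $\sigma(0)=1/4$, and $\sigma(1)=(10+7\sqrt7)/54$ is attained at $h=(1+\sqrt7)/6$.

(iii) Put $\Theta=\theta\mu$ and $\chi=2\delta h$. Equation (8) becomes $\kappa/(1+\kappa^2)=\Theta h(1-h)+O(\mu)$. The inverse of $\kappa\mapsto\kappa/(1+\kappa^2)$ on $[0,1]$ is uniformly continuous. Hence $(1-\rho(\theta,\mu))/\mu=c(\Theta)+o(1)$, uniformly for $0\le\theta\le\bar\theta$, where

$$c(\Theta)=\max\Big\{h\kappa:\ h,\kappa\in[0,1],\ \ \Theta h(1-h)=\frac{\kappa}{1+\kappa^2}\Big\}.$$

This function is continuous and increasing on $[0,2]$, with $c(0)=0$ and $c(2)\ge1/2$. Since $(1+\theta_\mu)(1-\rho(\theta_\mu,\mu)^2)=1$, the numbers $\mu\theta_\mu$ tend to the unique root $\Theta_*$ of $2\Theta c(\Theta)=1$.

A maximizing pair at $\Theta_*$ satisfies $2\Theta_*h\kappa=1$, and therefore $h=(1-\kappa^2)/(1+\kappa^2)$. Thus

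$$c(\Theta_*)\le\max_{0\le\kappa\le1}\frac{\kappa(1-\kappa^2)}{1+\kappa^2}=c_*.$$

The last maximum is attained at $\kappa^2=\sqrt5-2$, where $h=(\sqrt5-1)/2$. This pair is admissible for $\Theta=1/(2c_*)<2$, so $2\Theta c(\Theta)\ge1$ there. Hence $\Theta_*\le1/(2c_*)$, and $c(\Theta_*)=1/(2\Theta_*)\ge c_*$. $\square$

## 5. Lower Bound for Arbitrary Methods

We now limit what can be gained from still larger inertia or from a different algorithm. A *deterministic method with $N$ evaluations* starts at $0$, evaluates $T$ at points $v_1,\dots,v_N$, and returns $v_{N+1}$. Each $v_k$ may depend arbitrarily on $\mu$, $N$ and $Tv_1,\dots,Tv_{k-1}$. Put

$$\gamma=\frac{2\pi}{3\pi+2\delta},\qquad \rho_*(\mu)=\frac{\sin\big(\gamma(\pi/2-\delta)\big)}{\sin\big(\gamma(\pi/2+\delta)\big)}=1-\frac{2\mu}{3\sqrt3}+O(\mu^2). \tag{23}$$

**Theorem 5.** *Let $H$ be infinite-dimensional and $0<\mu<2$. For every deterministic method with $N$ evaluations, there is an affine $T\in\mathcal N_\mu$ with a unique fixed point $\hat x$ such that $\|\hat x\|=1$ and*

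$$\|v_{N+1}-\hat x\|\ge\rho_*(\mu)^N.$$

**Proof.** Consider the lune

$$K=\{w\in\mathbb C:\ |w|\le1,\ |w-1|\ge\mu\},$$

and let $\Omega$ be its complement in the Riemann sphere. The boundary of $K$ consists of two circular arcs from $\bar\omega$ to $\omega$, passing through $-1$ and $1-\mu$.

The Möbius map $g(w)=(\omega w-1)/(w-\omega)$ sends $\bar\omega$ to $0$ and $\omega$ to $\infty$, and

$$g(-1)=1,\qquad g(\infty)=e^{2i\delta},\qquad g(1)=e^{i\pi},\qquad g(1-\mu)=e^{i(3\pi/2+\delta)}.$$

It therefore maps $\Omega$ onto the sector $0<\arg g<\pi/\gamma$. Hence

$$f=\frac{g^\gamma-e^{2i\gamma\delta}}{g^\gamma-e^{-2i\gamma\delta}}$$

maps $\Omega$ conformally onto the unit disc and extends continuously to the boundary. It satisfies $f(\infty)=0$ and $|f(1)|=\rho_*(\mu)$.

Let $\nu$ be the harmonic measure of $\Omega$ at $1$. If $p$ is a polynomial of degree at most $N$ with $p(1)=1$, then $pf^N$ is holomorphic on $\Omega$, including at infinity. So

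$$\rho_*(\mu)^N=\Big|\int_{\partial K}pf^N\,d\nu\Big|\le\|p\|_{L^2(\nu)}. \tag{24}$$

Regard $H_0=L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $L$ be multiplication by $w$, and let $b=(I-L)\mathbf 1$, where $\mathbf 1$ is the constant function. Then $\|L\|\le1$ and $\|(I-L)u\|\ge\mu\|u\|$. For a linear isometry $U:H_0\to H$, define

$$Tx=U(LU^*x+b)-(x-UU^*x).$$

This mapping belongs to $\mathcal N_\mu$, and its only fixed point is the unit vector $\hat x=U\mathbf 1$.

It remains to choose $U$. Let $e_1,e_2,\dots$ be obtained from $b,Lb,\dots$ by the real Gram–Schmidt process. Then $b\in\mathbb Re_1$ and $Le_k\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$.

After the method selects $v_k$, $k\le N$, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1},v_1,\dots,v_k$, and set $Ue_k=u_k$. At the end, let $U$ map $\{e_1,\dots,e_N\}^\perp$ isometrically into $\{u_1,\dots,u_N,v_1,\dots,v_{N+1}\}^\perp$. This is possible because $H_0$ is separable and $H$ is infinite-dimensional. For every such completion,

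$$U^*v_k=\sum_{j<k}\langle v_k,u_j\rangle e_j,\qquad 1\le k\le N+1.$$

Thus $Tv_k$ depends only on $v_k$ and $u_1,\dots,u_k$, and the answers can be given consistently as the method runs.

Finally, $U^*v_{N+1}=(1-w)q(w)$ for a polynomial $q$ of degree less than $N$. Applying (24) to $p=1-(1-w)q$, we obtain

$$\|v_{N+1}-\hat x\|\ge\|U^*v_{N+1}-\mathbf 1\|=\|p\|_{L^2(\nu)}\ge\rho_*(\mu)^N.\qquad\square$$

**Remark 3.** By Corollary 1(iii),

$$\lim_{\mu\to0}\frac{\log\rho_*(\mu)}{\log\rho(\theta_\mu,\mu)}=\frac{2}{3\sqrt3\,c_*}=1.281\ldots.$$

So, in infinite dimension and for small $\mu$, longer memory, anchoring and restarts cannot improve on (3) with the parameters of Theorem 4 at $\theta=\theta_\mu$ by a factor of $1.29$. We have not closed this remaining gap.

**Remark 4.** Some restriction on $\theta$ in Theorem 4 is necessary. The proof of Lemma 1 gives $\rho(\bar\theta,\mu)\le1-\mu/2+O(\mu^2)$, which is smaller than $\rho_*(\mu)$ for small $\mu$. In infinite dimension, the rate (9) is then unattainable on $\mathcal N_\mu$ for $\theta$ near $\bar\theta$. We do not claim that $\theta_\mu$ is the largest possible threshold.

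## 6. Numerical Example

The following closed-form parameters nearly attain the constant $c_*$.

**Example 1.** Let $0<\mu<2$, put $j=\mu/2$, and take

$$\theta=\frac{(1-j)(5+3j)}{3j(2+j)},\qquad \beta=\frac{5+3j+j^2}{(1+j)(5+4j)}.$$

Then $s=1/(1+j)<1$. Put

$$z_1=\frac{2+j+3\omega}{5+4j},\qquad z_0=s\omega\bar z_1.$$

Using $\operatorname{Re}\omega=1-2j^2$, we find

$$|z_1|^2=\frac{(1-j)(5+3j)}{5+4j}=\frac{\theta}{1+\theta},\qquad z_0+z_1=\beta+s\omega,\qquad z_0z_1=m\omega.$$

So Theorem 3 applies, and iteration (3) has, on $\mathcal N_\mu$, the rate

$$\sqrt{\frac{(2-\mu)(10+3\mu)}{4(5+2\mu)}}=1-\frac{3\mu}{10}+O(\mu^2).$$

Table 1 lists the asymptotic number of evaluations per decimal digit of accuracy, $\log10/\log(1/\rho)$, for three rates $\rho$. The entries are rounded values of the formulas above, not experimental results.

**Table 1.** Worst-case evaluations of $T$ per digit on $\mathcal N_\mu$.

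| $\mu$ | Best choice without inertia | Example 1 | Lower bound of Theorem 5 |
|---|---|---|---|
| 1 | 16 | 6.0 | 4.8 |
| 0.1 | 1840 | 76 | 59 |
| 0.01 | 184,000 | 766 | 597 |

## References

1. Cholamjiak, P.; Kesornprom, S.; Pholasa, N. Weak and strong convergence theorems for the inclusion problem and the fixed-point problem of nonexpansive mappings. *Mathematics* **2019**, *7*, 167.
2. Takahashi, S.; Takahashi, W.; Toyoda, M. Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. *J. Optim. Theory Appl.* **2010**, *147*, 27–41.
3. Tao, M.; Yuan, X. On the optimal linear convergence rate of a generalized proximal point algorithm. *J. Sci. Comput.* **2018**, *74*, 826–850.
4. Gu, G.; Yang, J. On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems. *arXiv* **2019**, arXiv:1905.04537.
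5. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
6. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
7. Applegate, D.; Hinder, O.; Lu, H.; Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* **2023**, *201*, 133–184.
8. Lu, H.; Yang, J. Restarted Halpern PDHG for linear programming. *arXiv* **2024**, arXiv:2407.16144.
9. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. *arXiv* **2022**, arXiv:2201.11413.
10. Maingé, P.E. Convergence theorems for inertial KM-type algorithms. *J. Comput. Appl. Math.* **2008**, *219*, 223–236.
11. Dong, Q.L.; Cho, Y.J.; Rassias, Th.M. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In *Applications of Nonlinear Analysis*; Springer: Cham, Switzerland, 2018; pp. 175–191.
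12. Moudafi, A. A reflected inertial Krasnoselskii-type algorithm for Lipschitz pseudo-contractive mappings. *Bull. Iran. Math. Soc.* **2018**, *44*, 1109–1115.
13. Cortild, D.; Peypouquet, J. Krasnoselskii-Mann iterations: Inertia, perturbations and approximation. *arXiv* **2024**, arXiv:2401.16870.
14. Yang, T.; Jiang, T.; Chi, Y.; Cutkosky, A.; Xiao, L. Stochastic inertial Krasnosel'skii-Mann iteration achieves near-optimal sample complexity. *arXiv* **2026**, arXiv:2609.28543.
15. Boţ, R.I.; Nguyen, D.K. Fast Krasnosel'skii-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *arXiv* **2022**, arXiv:2206.09462.
16. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
17. Gu, G.; Yang, J. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. *arXiv* **2019**, arXiv:1904.05495.
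18. Driscoll, T.A.; Toh, K.C.; Trefethen, L.N. From potential theory to matrix iterations in six steps. *SIAM Rev.* **1998**, *40*, 547–578.
19. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. In *Proceedings of AISTATS*, 2020.
20. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
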